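# A short proof of the subdifferential estimate for probust functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Ackooij, Henrion and Pérez-Aros proved that the probability of satisfying a random inequality system with a decision-dependent index set is locally Lipschitz, and they enclosed its Mordukhovich subdifferential in a spherical integral. They assume a $C^1$ constraint that is convex in the random argument, an elliptical distribution with continuous generator and strictly feasible mean, and a boundedness or growth condition. The index mapping is closed and locally bounded, and at the reference point it is nonempty and has the Aubin property. We give a short proof of this theorem under the same assumptions. Both assertions follow from first-order conditions for the Moreau envelope of the radius function. No subdifferential or coderivative calculus is needed.

**Keywords:** probabilistic constraints; probust constraints; Mordukhovich subdifferential; Moreau envelope

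**AMS classification:** 90C15

## 1. Introduction

Probability functions in optimization can be non-smooth even when their data are smooth, so their sensitivity is studied by generalized differentiation. For elliptical distributions, the usual starting point is the spherical-radial decomposition. It writes the probability of a set as an average, over all directions, of probabilities along rays from the mean. Gradient formulae of this kind were derived by Royset and Polak [1] under a boundedness assumption and by van Ackooij and Henrion [2] under a growth condition. Non-smooth data were treated in [3]. For infinite systems with a fixed index set, see [4] and, in PDE-constrained optimization, [5].

This note concerns the probabilistic/robust, or *probust*, function

$$
\varphi(x)=\mathbb P\big(g(x,y,\xi)\le 0\quad\forall\,y\in T(x)\big), \tag{1}
$$

with $g:\mathbb R^n\times\mathbb R^p\times\mathbb R^m\to\mathbb R$, an $m$-dimensional random vector $\xi$, and a moving index set $T:\mathbb R^n\rightrightarrows\mathbb R^p$. Under the hypotheses listed in Section 2, van Ackooij, Henrion and Pérez-Aros [6, Theorem 4.5] showed that $\varphi$ is locally Lipschitz and estimated its subdifferential by means of the coderivative of $T$. They treat the radius of the feasible set along a ray as a marginal function and carry its subgradients through a sequence of calculus rules. A major complication is that this radius may switch between finite and infinite values as $x$ varies.

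Our aim is to prove their theorem directly. We replace the radius by its Moreau envelope in the decision variable. For a fixed direction, the envelope is finite either for all decisions under consideration or for none, so no switching occurs. Each minimizer in the definition of the envelope supplies an explicit vector. A bound on these vectors proves Lipschitz continuity, and their limits give the subdifferential estimate. Beyond basic analysis, we use only a measurable selection theorem and Fatou's lemma in several dimensions.

The ingredients have precedents. The properties of the radius of a single inequality (Lemma 3.2) go back to [2], and the use of the growth condition to offset its gradient follows [2,6]. Obtaining necessary conditions by penalization is classical [7,8]. So is the approximation of subgradients of a limit function by local minimization [9, Chapter 8]. Related approximation arguments for integral functionals appear in [10,11].

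For probability functions, the closest methods are those of [12,13]. In [12], a subdifferential estimate for enlarged feasible sets is passed to the limit, using coderivatives of the feasible set mapping. In [13], a Moreau envelope is applied to the constraint function, under an additional convexity assumption, to obtain smooth approximations. We are not aware of an earlier use of the envelope of the radius itself.

Section 2 fixes the hypotheses and tools. Section 3 treats the radius and its envelope. Section 4 proves the theorem and compares the argument with the original one.

## 2. Assumptions and basic concepts

The standing assumptions, which are those of [6], are as follows.

- **(A1)** The function $g$ is continuously differentiable, and each $g(x,y,\cdot)$ is convex.
- **(A2)** The mapping $T$ has closed graph and is locally bounded.
- **(A3)** The vector $\xi$ has an elliptical density $(\det\Sigma)^{-1/2}\theta\big((z-\mu)^\top\Sigma^{-1}(z-\mu)\big)$, with $\Sigma$ positive definite and $\theta:\mathbb R_+\to\mathbb R_+$ continuous.

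Write $\Sigma=LL^\top$. By (A3), $\xi$ is distributed as $\mu+\mathcal RL\zeta$, where $\zeta$ has the uniform law $\mu_\zeta$ on the unit sphere $\mathbb S^{m-1}$ and $\mathcal R\ge0$ is independent of $\zeta$ [14]. The density of $\mathcal R$,

$$
f_{\mathcal R}(r)=\frac{2\pi^{m/2}}{\Gamma(m/2)}\,r^{m-1}\theta(r^2),
$$

is continuous on $[0,\infty)$. Its distribution function $F_{\mathcal R}$ is therefore $C^1$ on $[0,\infty)$. We extend it continuously by $F_{\mathcal R}(\infty)=1$.

**Definition 2.1** (see [9]). Let $A$ be a closed set and $a\in A$. The Fréchet normal cone $\hat N_A(a)$ consists of all $a^*$ such that

$$
\langle a^*,a'-a\rangle\le o(\|a'-a\|)\qquad(a'\in A).
$$

For a continuous function $\phi$, the Fréchet subdifferential $\hat\partial\phi(a)$ consists of all $a^*$ such that

$$
\phi(a')\ge\phi(a)+\langle a^*,a'-a\rangle+o(\|a'-a\|).
$$

The Mordukhovich normal cone $N_A(a)$ and subdifferential $\partial\phi(a)$ consist of all limits of Fréchet normals, respectively Fréchet subgradients, taken at points converging to $a$. The coderivative of $T$ is

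$$
D^*T(x,y)(y^*)=\{x^*\mid (x^*,-y^*)\in N_{\operatorname{gph}T}(x,y)\}.
$$

We fix a point $\bar x$ that satisfies the remaining hypotheses of [6, Theorem 4.5].

- **(A4)** The set $T(\bar x)$ is nonempty, and $g(\bar x,y,\mu)<0$ for all $y\in T(\bar x)$.
- **(A5)** For each $\bar y\in T(\bar x)$, the mapping $T$ has the Aubin property at $(\bar x,\bar y)$. That is, for some $\kappa$ one has $d(y,T(x'))\le\kappa\|x-x'\|$ whenever $x,x'$ are near $\bar x$ and $y\in T(x)$ is near $\bar y$.
- **(A6)** One of the following holds.
  - **(i)** The set $\{z\mid g(\bar x,y_0,z)\le0\}$ is bounded for some $y_0\in T(\bar x)$.
  - **(ii)** There are $R,\varepsilon>0$ and a non-decreasing $\psi:\mathbb R_+\to\mathbb R$ such that $\lim_{r\to\infty}rf_{\mathcal R}(r)\psi(\delta r)=0$ for every $\delta>0$, and
  $$
  \|\nabla_{(x,y)}g(x,y,z)\|\le\psi(\|z\|)\qquad\text{for }x\in\mathbb B(\bar x,\varepsilon),\ y\in T(x),\ \|z\|\ge R.
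  $$

Assumptions (A1)–(A6) are in force from now on.

The integral of a set-valued mapping is the set of integrals of its integrable almost-everywhere selections. We use two general facts from measure theory. The first is a special case of the Kuratowski–Ryll-Nardzewski theorem.

**Theorem 2.2** (see [9, Corollary 14.6]). *A mapping $\mathbb S^{m-1}\rightrightarrows\mathbb R^d$ with compact graph and nonempty values has a Borel selection.*

**Theorem 2.3** (Fatou's lemma in several dimensions [15]). *Let $\beta_j$ be uniformly bounded measurable functions from a finite measure space to $\mathbb R^n$, with $\int\beta_j\to x^*$. Then there is an integrable $\bar\beta$ such that $\int\bar\beta=x^*$ and, for almost every $v$, the vector $\bar\beta(v)$ is a cluster point of $(\beta_j(v))_j$.*

## 3. Continuity properties

### 3.1. The radius function

We first choose a neighbourhood on which the hypotheses hold uniformly.

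**Lemma 3.1.** *There are a closed ball $U$ centred at $\bar x$ and constants $c,K>0$ such that $G:=\{(x,y)\mid x\in U,\ y\in T(x)\}$ is compact and*

$$
g(x,y,\mu)\le-c,\qquad d(y,T(x'))\le K\|x-x'\|\qquad\forall\,(x,y)\in G,\ x'\in U. \tag{2}
$$

*In case (i), we may also require an $r_0>0$ such that each $x\in U$ admits $y\in T(x)$ with $g(x,y,\mu+r_0Lv)>0$ for all $v\in\mathbb S^{m-1}$. In case (ii), we may require $U\subseteq\mathbb B(\bar x,\varepsilon)$.*

**Proof.** By (A2), $G$ is compact when $U$ is small. Suppose that one of the inequalities in (2) cannot be achieved. Then there are $(x_j,y_j)\in\operatorname{gph}T$ with $x_j\to\bar x$ such that either $g(x_j,y_j,\mu)\ge0$ for all $j$, or $d(y_j,T(x_j'))>j\|x_j-x_j'\|$ for some sequence $x_j'\to\bar x$. By (A2), a subsequence of $(y_j)$ converges to a point of $T(\bar x)$. This contradicts (A4) or (A5), respectively.

Shrinking $U$ preserves (2), which settles case (ii). In case (i), since $L$ is invertible, we can choose $r_0$ with $g(\bar x,y_0,\mu+r_0Lv)>0$ for all $v\in\mathbb S^{m-1}$. By compactness of the sphere, this remains true for $(x,y)$ near $(\bar x,y_0)$. Since $d(y_0,T(x))\le K\|x-\bar x\|$, it suffices to shrink $U$ again. ∎

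We keep $U,G,c,K$ fixed. By (A4) and (2), $T(x)\neq\emptyset$ for all $x\in U$. For $v\in\mathbb S^{m-1}$ and $(x,y)$ with $g(x,y,\mu)<0$, put

$$
\rho(x,y,v):=\sup\{r\ge0\mid g(x,y,\mu+rLv)\le0\}\in(0,\infty].
$$

**Lemma 3.2.** *The extended-valued function $\rho$ is continuous, and for $r\ge0$ one has $g(x,y,\mu+rLv)\le0$ if and only if $r\le\rho(x,y,v)$. If $(x,y)\in G$ and $s:=\rho(x,y,v)<\infty$, then $\rho(\cdot,\cdot,v)$ is $C^1$ near $(x,y)$ and*

$$
\|\nabla_{(x,y)}\rho(x,y,v)\|\le\frac sc\,\|\nabla_{(x,y)}g(x,y,\mu+sLv)\|. \tag{3}
$$

**Proof.** The function $q(r):=g(x,y,\mu+rLv)$ is convex and $q(0)<0$. Hence, for $r\ge0$, the value $q(r)$ is negative, zero or positive according as $r<\rho$, $r=\rho$ or $r>\rho$. This gives the equivalence. It also shows that the sets $\{\rho>r\}$ and $\{\rho<r\}$ are open, so $\rho$ is continuous.

In the finite case, convexity gives $sq'(s)\ge q(s)-q(0)\ge c$. By the implicit function theorem, the unique positive zero of $q$ is locally a $C^1$ function of $(x,y)$, with gradient $-\nabla_{(x,y)}g(x,y,\mu+sLv)/q'(s)$. This yields (3). ∎

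For $x\in U$, define

$$
\rho_T(x,v):=\min_{y\in T(x)}\rho(x,y,v),\qquad M(x,v):=\operatorname*{argmin}_{y\in T(x)}\rho(x,y,v).
$$

The minimum exists and is continuous in $v$, because $T(x)$ is compact. Lemma 3.2 and the independence of $\mathcal R$ and $\zeta$ give

$$
\varphi(x)=\mathbb P\big(\mathcal R\le\rho_T(x,\zeta)\big)=\int_{\mathbb S^{m-1}}F_{\mathcal R}(\rho_T(x,v))\,d\mu_\zeta(v)\qquad(x\in U). \tag{4}
$$

By (2), a point of $M(\bar x,v)$ can be approximated by points of $T(x)$ as $x\to\bar x$. Hence

$$
\limsup_{x\to\bar x}\rho_T(x,v)\le\rho_T(\bar x,v). \tag{5}
$$

### 3.2. The envelope of the radius function

For integers $k\ge1$ and $(x,v)\in U\times\mathbb S^{m-1}$, let

$$
\rho_k(x,v):=\min_{(u,y)\in G}\Big\{\rho(u,y,v)+\frac k2\|x-u\|^2\Big\},\qquad e_k(x,v):=F_{\mathcal R}(\rho_k(x,v)). \tag{6}
$$

**Lemma 3.3.** *The functions $\rho_k$ are continuous and increase pointwise to $\rho_T$. Each $e_k(\cdot,v)$ is Lipschitz on $U$.*

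**Proof.** Continuity holds because a continuous function is minimized over a fixed compact set. Clearly $\rho_k\le\rho_{k+1}$, and taking $u=x$ gives $\rho_k\le\rho_T$. Suppose that $a:=\sup_k\rho_k(x,v)$ is finite. Then minimizers $(u_k,y_k)$ in (6) satisfy $u_k\to x$. Any cluster point $y$ of $(y_k)$ lies in $T(x)$ and satisfies $\rho(x,y,v)\le a$. Thus $\rho_T(x,v)\le a$, which proves convergence.

The function $\rho_k(\cdot,v)$ is either identically $\infty$, or a minimum of functions with the common Lipschitz constant $k\operatorname{diam}U$. Since $F_{\mathcal R}$ is $C^1$, the last assertion follows. ∎

## 4. The subdifferential estimate

### 4.1. Preparatory results

Given $k,x,v$ and a minimizer $(u,y)$ in (6), we write

$$
s:=\rho(u,y,v),\qquad \eta:=k(x-u),\qquad r:=\rho_k(x,v),\qquad \beta:=f_{\mathcal R}(r)\,\eta, \tag{7}
$$

with $\beta:=0$ if $s=\infty$. These quantities satisfy

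$$
s\le r=s+\frac{\|\eta\|^2}{2k}\le\rho_T(x,v). \tag{8}
$$

Two first-order relations are immediate. First, $e_k(\cdot,v)$ lies below the function $F_{\mathcal R}(s+\frac k2\|\cdot-u\|^2)$ and agrees with it at $x$. The latter function has gradient $\beta$ at $x$, also when $s=\infty$. Therefore

$$
\limsup_{t\downarrow0}\frac{e_k(x+th,v)-e_k(x,v)}t\le\langle\beta,h\rangle \tag{9}
$$

whenever $x+th\in U$ for small $t>0$.

Second, suppose that $s<\infty$ and $u\in\operatorname{int}U$. Then the objective in (6) is differentiable at $(u,y)$ and has a local minimum there relative to $\operatorname{gph}T$. By Definition 2.1, its negative gradient is a Fréchet normal:

$$
\big(\eta-\nabla_x\rho(u,y,v),\,-\nabla_y\rho(u,y,v)\big)\in\hat N_{\operatorname{gph}T}(u,y). \tag{10}
$$

It remains to bound $\eta$ and $\beta$.

**Lemma 4.1.** *The following hold uniformly over all $k,x,v$ and all minimizers in (6).*

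1. *If $s$ stays bounded, so do $\eta$ and $\beta$.*
2. *If $s\to\infty$, then $\beta\to0$.*

*In particular, $\|\beta\|\le C$ for a single constant $C$.*

**Proof.** We may assume $s<\infty$. For $t\in(0,1)$, put $u_t:=u+t(x-u)\in U$. By (2), there is $y_t\in T(u_t)$ with $\|y_t-y\|\le Kt\|x-u\|$. Comparing the minimizer $(u,y)$ with $(u_t,y_t)$ gives

$$
\begin{aligned}
\frac k2(2t-t^2)\|x-u\|^2&\le\rho(u_t,y_t,v)-\rho(u,y,v)\\
&\le(1+K)\,t\,\|x-u\|\,\|\nabla_{(x,y)}\rho(u,y,v)\|+o(t).
\end{aligned}
$$

Divide by $t$, let $t\downarrow0$ and apply (3) to obtain

$$
\|\eta\|\le\frac{1+K}c\,s\,\|\nabla_{(x,y)}g(u,y,\mu+sLv)\|. \tag{11}
$$

If $s$ stays bounded, then (11) bounds $\eta$, because $G$ is compact. Next, (8) bounds $r$, and the continuity of $f_{\mathcal R}$ bounds $\beta$. This proves assertion 1.

In case (i), Lemmas 3.1 and 3.2 give $s\le\rho_T(x,v)\le r_0$, so assertion 2 is vacuous. In case (ii), put $\delta:=\|L\|+1$. For large $s$ and all $v\in\mathbb S^{m-1}$, we have $R\le\|\mu+sLv\|\le\delta s\le\delta r$. Since $\psi$ is non-decreasing, (11) yields

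$$
\|\beta\|\le\frac{1+K}c\,r f_{\mathcal R}(r)\,\psi(\delta r).
$$

As $r\ge s$, the right-hand side tends to zero when $s\to\infty$. ∎

### 4.2. Main result

**Theorem 4.2** ([6, Theorem 4.5]). *Under (A1)–(A6), the function $\varphi$ in (1) is Lipschitz near $\bar x$, and*

$$
\partial\varphi(\bar x)\subseteq\int_{F(\bar x)}f_{\mathcal R}(\rho_T(\bar x,v))\bigcup_{y\in M(\bar x,v)}\Big[\nabla_x\rho(\bar x,y,v)+D^*T(\bar x,y)\big(\nabla_y\rho(\bar x,y,v)\big)\Big]\,d\mu_\zeta(v), \tag{12}
$$

*where $F(\bar x):=\{v\in\mathbb S^{m-1}\mid\rho_T(\bar x,v)<\infty\}$.*

**Proof.** *Step 1: Lipschitz continuity.* Let $x,x'\in U$. By Lemma 3.3, the function $t\mapsto e_k(x+t(x'-x),v)$ is absolutely continuous on $[0,1]$. By (9) and Lemma 4.1, its derivative is at most $C\|x'-x\|$ almost everywhere. Hence every $e_k(\cdot,v)$ is $C$-Lipschitz on $U$, and so is

$$
\varphi_k:=\int_{\mathbb S^{m-1}}e_k(\cdot,v)\,d\mu_\zeta(v).
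$$

Lemma 3.3, (4) and monotone convergence give $\varphi_k\uparrow\varphi$. Thus $\varphi$ is $C$-Lipschitz on $U$. By Dini's theorem, the convergence is uniform.

*Step 2: subgradients are limits of integrals of the vectors $\beta$.* Let $x^*\in\partial\varphi(\bar x)$. Choose $a_j\in\operatorname{int}U$ and $a_j^*\in\hat\partial\varphi(a_j)$ with $(a_j,a_j^*)\to(\bar x,x^*)$. The function

$$
\varphi-\langle a_j^*,\cdot\rangle+\tfrac1j\|\cdot-a_j\|
$$

has a strict minimum at $a_j$ on some closed ball $B_j\subseteq U$ centred at $a_j$, of radius at most $1/j$. By uniform convergence, we can choose $k_j\ge j$ so that

$$
\varphi_{k_j}-\langle a_j^*,\cdot\rangle+\tfrac1j\|\cdot-a_j\|
$$

is still smaller at $a_j$ than everywhere on the boundary of $B_j$. This function therefore attains its minimum over $B_j$ at an interior point $x_j$, and $x_j\to\bar x$.

For $k=k_j$ and $x=x_j$, the mapping that sends $v$ to the set of minimizers in (6) has nonempty values. Its graph is compact, since $\rho$ and $\rho_k$ are continuous. Theorem 2.2 provides a Borel selection $(u_j(v),y_j(v))$. Let $s_j,\eta_j,r_j,\beta_j$ be the corresponding Borel functions of $v$ given by (7). For every $h\in\mathbb R^n$,

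$$
\langle a_j^*,h\rangle-\frac{\|h\|}j\le\limsup_{t\downarrow0}\frac{\varphi_{k_j}(x_j+th)-\varphi_{k_j}(x_j)}t\le\int_{\mathbb S^{m-1}}\langle\beta_j(v),h\rangle\,d\mu_\zeta(v).
$$

The first inequality holds because $x_j$ is a local minimizer. The second follows from (9) and the ordinary Fatou lemma, since the difference quotients of $e_{k_j}(\cdot,v)$ are bounded by $C\|h\|$. As $h$ is arbitrary, $\|a_j^*-\int\beta_j\,d\mu_\zeta\|\le1/j$. Hence $\int\beta_j\,d\mu_\zeta\to x^*$.

*Step 3: passage to the limit.* Since $\|\beta_j\|\le C$, Theorem 2.3 gives $x^*=\int\bar\beta\,d\mu_\zeta$, where $\bar\beta(v)$ is a cluster point of $(\beta_j(v))_j$ for almost every $v$. Fix such a $v$ and omit it from the notation for the sequences. Along a subsequence,

$$
\beta_j\to\bar\beta(v),\qquad y_j\to y,\qquad s_j\to s\in[0,\infty].
$$

By (8) and (5), $s\le\rho_T(\bar x,v)$.

If $s=\infty$, then $v\notin F(\bar x)$, and $\bar\beta(v)=0$ by Lemma 4.1.

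If $s<\infty$, then $(\eta_j)$ is bounded by Lemma 4.1, and we may assume $\eta_j\to\eta$. Hence $u_j=x_j-\eta_j/k_j\to\bar x$, and $r_j\to s$ by (8). It follows that $y\in T(\bar x)$ and $\rho(\bar x,y,v)=s\le\rho_T(\bar x,v)$. Therefore $y\in M(\bar x,v)$, $s=\rho_T(\bar x,v)$ and $v\in F(\bar x)$. For large $j$, relation (10) holds at $(u_j,y_j)$. Since $\rho(\cdot,\cdot,v)$ is $C^1$ near $(\bar x,y)$, passing to the limit in (10) and (7) gives

$$
\eta\in\nabla_x\rho(\bar x,y,v)+D^*T(\bar x,y)\big(\nabla_y\rho(\bar x,y,v)\big),\qquad\bar\beta(v)=f_{\mathcal R}(\rho_T(\bar x,v))\,\eta.
$$

Thus, up to a null set, $\bar\beta$ vanishes outside $F(\bar x)$ and is a selection of the integrand in (12) on $F(\bar x)$. Its integral is $x^*$, which proves (12). ∎

### 4.3. Discussion of the proof

- **Comparison with [6].** The original proof uses the subdifferential estimate and the Lipschitz criterion for marginal functions, the coderivative characterization of the Aubin property, and rules for partial subdifferentials and compositions. It also uses the subgradient characterization of Lipschitz continuity and Clarke's theorem on integral functionals. None of these is needed above. Their work is done by the minimization problem (6), through (9), (10) and (11). Theorem 2.3 takes the place of Aumann's convexification theorem [16].

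- **The measure on the sphere.** After (4), we used only that $\mu_\zeta$ is a Borel probability measure. Under (A1)–(A6), the same proof therefore applies if $\mu_\zeta$ is replaced by any such measure in both the integral in (4) and the estimate (12). This includes sample averages over finitely many directions.

- **The case $m=1$.** Here $\mu_\zeta$ has two atoms, so the convexification step in [6] does not apply as written. For example, let $\xi$ be standard normal with distribution function $\Phi$, and take $T\equiv\{-1,1\}$, $g(x,y,z)=z+xy-1$ and $\bar x=0$. All hypotheses hold, with $\psi\equiv2$, and $\varphi(x)=\Phi(1-|x|)$. Both sides of (12) equal $\{-\Phi'(1),\Phi'(1)\}$, whereas convexifying the integrand gives the whole interval between these points. The original argument can be completed for $m=1$ with the sum rule for Mordukhovich subgradients. The proof above covers every $m\ge1$ at once.
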